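# Optimal Flatness and Sample Complexity of Learned Honeywords under the Strongest Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Honeyword system hides each password among $k-1$ decoys. Its *flatness* is the probability that an attacker picks the password out. Su, Cheng, Li and Wang computed the flatness of independent honeywords under the strongest attack, which knows both the password distribution and the trained generator. They also measured how much training data three password models need. We determine how well *any* generator can do against this attacker, given $n$ independent training passwords from a known space of $N$ strings.

For every password distribution, averaged over relabelings of the strings, we prove an explicit lower bound on the whole flatness curve. It holds even if the honeywords depend on the real password and on each other. A generator that draws honeywords with the same training count as the real password, pooling the large counts, meets the bound to within $4(kp)^{1/3}$ when no password has probability above $p$.

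We then obtain the worst-case sample complexity, for $N\to\infty$ and $p\to0$. Flatness $\epsilon>1/k$ is achievable with
$$n=\frac{N\ln(1/\epsilon)}{k\epsilon-1-\ln(k\epsilon)}$$
samples. This is optimal up to a constant factor when $\epsilon$ is bounded away from 1, and the factor tends to 1 as $\epsilon\to0$. For Zipf passwords and large $k$, we locate the sample size below which uniform honeywords are asymptotically optimal.

## I. Introduction

Honeywords were introduced by Juels and Rivest [2] to detect the theft of a password file. The server stores $k$ *sweetwords* per account, namely the password and $k-1$ decoys, and a login with a decoy raises an alarm. Ideally, a thief with $i$ guesses finds the password with probability $i/k$. A server can approach this ideal if it knows the password distribution $P$ and no password is too popular. In practice it has only a training set, and experiments show that existing generators fall short [3], [4], [5].

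Su, Cheng, Li and Wang [1] studied the attacker who knows $P$. For honeywords drawn independently from a distribution $Q$, they derived the flatness curve and bounded its first value in terms of the total variation (TV) between $P$ and $Q$. Their experiments indicate that List, PCFG and Markov models need about ten times the size of the password distribution to reach a TV of 0.1.

These results evaluate given generators. They do not say whether the cost in data comes from the models, from the independence of the honeywords, or from the problem itself. To decide this, we optimize over all generators. The attacker always knows $P$ and the trained generator. Our contributions are as follows.

- **The optimal flatness for each distribution.** On average over relabelings of $P$, no generator beats an explicit quantity $\Lambda(P)$, even if it knows $P$ up to the labels. A *frequency-matching* generator attains $\Lambda(P)$ for all guess budgets at once, up to an error that vanishes with $k\max_xP(x)$ (Theorems 1 and 2).

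- **The worst-case sample complexity.** We prove the formula in the abstract, and its analogue for $i$ guesses, for large password spaces without dominant passwords (Theorems 3 and 4). Flatness $2/k$ costs $\Theta(N\log k)$ samples. The List model needs $\Omega(Nk)$ samples, and a guarantee through TV needs $\Theta(Nk^2)$.

- **A threshold for Zipf passwords.** Take exponent $\alpha\in(0,1)$, and let $N\to\infty$ and then $k\to\infty$. If the ranking is unknown, the uniform honeywords analyzed in [1] are asymptotically optimal until $n$ reaches order $Nk^{-\alpha}$ (Theorem 5).

- **The cost of independence.** For one guess, in the limit with $n$ proportional to $N$, suitably tuned independent honeywords lose a factor of at most $e/(e-1)$ in flatness. However, there is an example where frequency matching with $N^{2/5}$ samples beats every independent generator with $o(N)$ samples (Theorems 6 and 7).

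## II. Background

### A. Honeyword Generation Techniques

An *independent* generator learns a distribution $Q$ and draws $k-1$ honeywords from it independently. This is the setting of [1]. The List model, for example, uses the empirical distribution of the training set.

A *password-dependent* generator also looks at the password. Examples are tweaking [2] and matching the password's strength or length [5]. In location privacy, Niu et al. [10] choose dummies whose known query probabilities resemble that of the real location. So matching by popularity is an existing idea. Our contribution is to prove that matching raw training counts is optimal, even when those counts are poor estimates of the probabilities.

### B. Existing Theoretic Results

There are two versions of the flatness game [6]. In the *value game* the attacker names $i$ strings, and wins if one of them is the password. In the *position game* it names $i$ positions of the shuffled list. The value game is easier by at most the *collision probability*, which is the chance that some honeyword equals the password. For an independent generator this is at most $(k-1)\max_xP(x)$.

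Write $\mathrm{top}_i(v)$ for the sum of the $i$ largest entries of a nonnegative vector $v$, or of all entries if there are fewer than $i$. For an independent generator, the list is $(x_1,\dots,x_k)$ with the password in position $l$ with probability $\frac1kP(x_l)\prod_{r\ne l}Q(x_r)$. The optimal success probability in the position game is therefore
$$\frac1k\,\mathbb E\,\mathrm{top}_i\Big(\frac{P(X_1)}{Q(X_1)},\dots,\frac{P(X_k)}{Q(X_k)}\Big)+P\{x:Q(x)=0\},\tag{1}$$
where the $X_l$ are independent with law $Q$. This is the flatness function of [1], [6].

For every $t\ge0$ we have $\mathrm{top}_i(v)\le it+\sum_l(v_l-t)_+$, as in Lai and Robbins [14]. So (1) is at most
$$\frac{it}{k}+\sum_x\big(P(x)-tQ(x)\big)_+ .\tag{2}$$
Both expressions also apply when $P$ is restricted to a subset without being normalized.

For $i=1$, [1] shows that the excess of (1) over $1/k$ lies between $\Delta_{TV}(P,Q)/k$ and $\Delta_{TV}(P,Q)$. The later papers [6], [7] study the tightness of these bounds, the limit $k\to\infty$, and mutual information, for given distributions. We know of no earlier lower bound in terms of the training-set size that covers all generators.

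We take our benchmark, a competitor that knows $P$ up to relabeling, from Valiant and Valiant [8] and Orlitsky and Suresh [9]. They used it for $\ell_1$ and Kullback–Leibler loss. The symmetry among equally frequent strings is also central to their work.

### C. Probabilistic Tools

We use three known facts. The first two concern negatively associated (NA) random variables.

**(F1)** The coordinates of a uniformly random permutation of a fixed real vector are NA. The NA property is preserved by taking subfamilies, by joining independent NA families, and by applying a nondecreasing function to each variable [11].

**(F2)** Let $\xi_1,\dots,\xi_k$ be bounded and NA, and let $\xi_1^*,\dots,\xi_k^*$ be independent with the same marginals. Then $\mathbb E\phi(\sum\xi_l)\le\mathbb E\phi(\sum\xi_l^*)$ for every convex $\phi$ [12].

**(F3)** Let $\xi_1^*,\dots,\xi_k^*$ be independent Bernoulli variables with average mean $\bar p$. Then $\mathbb E\phi(\sum\xi_l^*)\le\mathbb E\phi(\mathrm{Bin}(k,\bar p))$ for every convex $\phi$ [13].

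Throughout, $1\le i<k$, and we put
$$B(p)=\mathbb E\min\{i,\mathrm{Bin}(k,p)\}.$$
This function is nondecreasing, with $B(0)=0$ and $B(p)\le kp$. It is concave, because $B''(p)/(k(k-1))$ is an average of second differences of $v\mapsto\min\{i,v\}$.

We have $\mathrm{top}_i(v)=\int_0^\infty\min\{i,\#\{l:v_l>t\}\}\,dt$. Hence independent copies $Y^{(1)},\dots,Y^{(k)}$ of a variable $Y\ge0$ satisfy
$$T(Y):=\mathbb E\,\mathrm{top}_i(Y^{(1)},\dots,Y^{(k)})=\int_0^\infty B(\Pr[Y>t])\,dt.\tag{3}$$

## III. Theoretical Calculation of the Optimal Flatness

### A. Definition

The password space $\mathcal{PW}$ is a known set of $N$ strings. The training set $S$ consists of $n\ge1$ independent draws from $P$, and $n_x$ is the number of occurrences of $x$ in $S$. The user's password is a fresh draw from $P$.

**Definition 1.** A *generator* $\mathcal G$ maps $S$ and an independent random seed to a channel $K$. Given a password $x$, the channel outputs a list $W$ of $k$ strings that contains $x$, with probability $K(W\mid x)$. The attacker knows $P$ and $K$. Its optimal success probability with $i$ guesses, averaged over $S$ and the seed, is $R(P,\mathcal G)$ in the value game and $R^\circ(P,\mathcal G)$ in the position game.

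We optimize $R$, since a list of $k$ copies of the password would make $R^\circ$ trivially small. We use $R^\circ$ only to analyze specific kinds of generators.

A generator with $P$ built in needs no data, so we must specify what is known in advance. Fix a partition of $\mathcal{PW}$ into $d$ *blocks*, such as PCFG templates or the score ranges of a pretrained model. The case $d=1$ means no prior knowledge. A *relabeling* is a permutation $\sigma$ of $\mathcal{PW}$ that preserves every block.

**Definition 2.** With $\sigma$ a uniformly random relabeling, the *optimal flatness* is
$$\mathrm{OPT}(P)=\inf_{\mathcal G}\ \mathbb E_\sigma R(P\circ\sigma,\mathcal G).$$
The generator may depend on $P$, but not on $\sigma$.

For a generator that treats the strings of each block symmetrically, such as the List model, the average over $\sigma$ has no effect. Note also that $\mathrm{OPT}$ is nonincreasing in $n$, since samples can be discarded.

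**Definition 3.** A *class* is a nonempty set consisting of all strings in one block that have a given count $n_x$. With $X_C$ uniform on the class $C$, put
$$\Lambda(P)=\mathbb E_S\sum_C\frac{|C|}{k}\,T\big(P(X_C)\big).\tag{4}$$

By (1), the term for $C$ is $P(C)$ times the flatness of uniform honeywords against $P$ conditioned on $C$. Clearly $\Lambda(P\circ\sigma)=\Lambda(P)$.

### B. Lower Bound for All Generators

A generator may put strings from different classes on one list, with arbitrary weights. The next lemma is the reason this never helps.

**Lemma 1.** If $Y_1,\dots,Y_m$ are bounded, nonnegative and NA, and $m\le k$, then
$$\mathbb E\,\mathrm{top}_i(Y_1,\dots,Y_m)\ge\frac1k\sum_{l=1}^mT(Y_l).$$

*Proof.* Pad with zeros so that $m=k$. Fix $t\ge0$ and let $p_l=\Pr[Y_l>t]$. The indicators of the events $Y_l>t$ are NA by (F1). Apply (F2) and (F3) to $\phi(v)=-\min\{i,v\}$, and then use the concavity of $B$:
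$$\mathbb E\min\{i,\#\{l:Y_l>t\}\}\ge B\Big(\frac1k\sum_lp_l\Big)\ge\frac1k\sum_lB(p_l).$$
Integrate over $t$ and use (3). ∎

**Theorem 1.** For all $N,n,k,i$, every block partition and every $P$,
$$\mathrm{OPT}(P)\ge\Lambda(P).$$

*Proof.* Fix a generator. Draw $\sigma$, and then draw $S$ from $P'=P\circ\sigma$. Condition on $S$, the seed, and the image $\sigma(C)$ of every class. This fixes the channel $K$ and the numbers $T_C=T(P'(X_C))$.

The likelihood of $S$ is $\prod_xP(\sigma(x))^{n_x}$, which is the same for all $\sigma$ with the given images. So the restrictions of $\sigma$ to the classes are independent uniform bijections $C\to\sigma(C)$. By (F1), the family $(P'(x))_x$ is NA. Moreover, each $P'(x)$ is distributed as $P'(X_{C(x)})$, where $C(x)$ is the class of $x$.

The joint probability of password $x$ and list $W$ is $P'(x)K(W\mid x)$. The optimal attacker therefore succeeds with probability
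$$\sum_W\mathrm{top}_i\Big(\big(K(W\mid x)P'(x)\big)_{x\in W}\Big),$$
where $x$ runs over the distinct strings of $W$. By Lemma 1, the conditional expectation of this sum is at least
$$\frac1k\sum_W\sum_{x\in W}K(W\mid x)\,T_{C(x)}=\frac1k\sum_xT_{C(x)}=\sum_C\frac{|C|}kT_C .$$
The first equality uses $\sum_{W\ni x}K(W\mid x)=1$. The expectation of the right side is $\mathbb E_\sigma\Lambda(P\circ\sigma)=\Lambda(P)$. ∎

### C. The Frequency-Matching Generator

Formula (4) suggests drawing honeywords uniformly from the password's class. Classes with large counts can be tiny, so we pool them to avoid collisions.

> **Procedure 1: $FM_J$**, for $J\in\{1,2,\dots,\infty\}$. Input: $S$ and a password $x$.
> 1. If $n_x<J$, draw $k-1$ honeywords independently and uniformly from the class of $x$.
> 2. Otherwise, draw them independently from $H=\{y:n_y\ge J\}$, with probabilities proportional to $n_y$.
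> 3. Add $x$, shuffle, and return the list.

**Theorem 2.** For every $P$ and $i$, we have $R^\circ(P,FM_\infty)=\Lambda(P)$. If $\max_xP(x)\le p$ and $J=\lceil(dkp)^{-2/3}\rceil$, then
$$\Lambda(P)\le\mathrm{OPT}(P)\le R(P,FM_J)\le\Lambda(P)+4(dkp)^{1/3}.$$

*Proof.* Call $H$ and the classes with count below $J$ the *cells*. Every list lies in one cell, so the success probability in the position game is the sum of (1) over the cells. A cell that is a class $C$ contributes $\frac{|C|}kT(P(X_C))$. This proves the first claim.

For $H$, apply (2) with $t=\sum_{x\in H}n_x/n$. The contribution of $H$ is at most
$$\frac ik\sum_{x\in H}\frac{n_x}n+\sum_{x\in H}\Big(P(x)-\frac{n_x}n\Big)_+\le\frac ikP(H)+\sum_{x\in H}\Big|P(x)-\frac{n_x}n\Big|.$$
Since $T(Y)\ge i\,\mathbb EY$, the classes inside $H$ contribute at least $\frac ikP(H)$ to the sum in (4). By the Cauchy–Schwarz and Markov inequalities,
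$$\mathbb E\Big[\Big|P(x)-\frac{n_x}n\Big|\mathbf 1\{n_x\ge J\}\Big]\le\sqrt{\frac{P(x)}n\cdot\frac{nP(x)}J}=\frac{P(x)}{\sqrt J}.$$
Summing over $x$ gives $R^\circ(P,FM_J)\le\Lambda(P)+J^{-1/2}$.

A cell with honeyword law $Q$ contributes at most $(k-1)\sum_xP(x)Q(x)\le kp$ to the collision probability, and there are at most $dJ+1$ cells. Put $\theta=dkp$. We may assume $\theta\le1$, since otherwise the last inequality of the theorem is trivial. The total error is then at most $J^{-1/2}+(J+1)\theta\le4\theta^{1/3}$.

Finally, $R(P\circ\sigma,FM_J)$ does not depend on $\sigma$, so it bounds $\mathrm{OPT}(P)$ from above. ∎

**Remark 1.** The generator does not depend on $i$, and it uses nothing about $P$ except the bound $p$. Knowing the exact shape of $P$, such as its Zipf exponent, can gain at most the error term.

### D. Large Password Spaces

Formula (4) has a limit when $n$ is proportional to $N$.

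**Lemma 2.** Fix $k$ and $i$, and let $d=1$. Suppose that $N\to\infty$ and $n/N\to\lambda\in(0,\infty)$. Suppose also that the law of $nP_N(X)$, for uniform $X$, converges weakly to a law $\pi$ with mean $\lambda$. Let $\mu\sim\pi$, and given $\mu$ let $Z$ be Poisson with mean $\mu$. Then $\max_xP_N(x)\to0$, and both $\Lambda(P_N)$ and $\mathrm{OPT}(P_N)$ converge to
$$\Lambda(\pi)=\frac1{k\lambda}\sum_{j\ge0}\Pr[Z=j]\int_0^\infty B\big(\Pr[\mu>t\mid Z=j]\big)\,dt.\tag{5}$$

The proof is in Appendix A.

## IV. The Sample Complexity of Flatness

For a target flatness $\epsilon\in(i/k,1)$, define
$$\rho=\frac{k\epsilon}i,\qquad L=\ln\frac1\epsilon,\qquad h(\rho)=\rho-1-\ln\rho,\qquad\lambda^*=\frac L{h(\rho)}.$$
We will use the inequality
$$2h(r)\ge\ln^2r\qquad(r\ge1),\tag{6}$$
which is $e^u\ge1+u+u^2/2$ at $u=\ln r$.

### A. Upper Bound

Let $List_\beta$ be the independent generator with $Q(x)=(n_x+\beta)/(n+\beta N)$.

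**Theorem 3.** If $n\ge\lambda^*N$, then $\Lambda(P)\le\epsilon$ for every $P$ and every block partition. Under the same condition, $R^\circ(P,List_\beta)\le\epsilon$ for $\beta=L/\ln\rho$.

*Proof.* We treat $FM_\infty$ and $List_\beta$ together. For each $S$, fix an optimal rule that names exactly $i$ positions of every possible list. Let $\varphi_x$ be its success probability given $S$ and the password $x$.

If the password had the same law as its honeywords, the rule would succeed with probability exactly $i/k$. For $List_\beta$ this says that $\sum_xQ(x)\varphi_x=i/k$. For $FM_\infty$ it says that $\varphi_x$ has average $i/k$ on each class. In both cases,
$$\sum_x(n_x+\beta)\varphi_x=\frac ik(n+\beta N).\tag{7}$$

Put $f_x=\mathbb E\varphi_x$ and $\mu_x=nP(x)$. Suppose for a contradiction that $\epsilon'=\sum_xP(x)f_x>\epsilon$. On the strings with $\mu_xf_x>0$, define
$$\nu(x)=\frac{P(x)f_x}{\epsilon'},\qquad y_x=\frac{\mathbb E[n_x\varphi_x]}{\mu_xf_x}.$$
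Then $\nu$ is a probability distribution. Let $\bar y=\mathbb E_\nu y_x$ and $z=\mathbb E_\nu[1/\mu_x]$. By (7),
$$\bar y+\beta z\le\frac{i}{k\epsilon'}\Big(1+\frac{\beta N}n\Big)<\frac1\rho\Big(1+\frac{h(\rho)}{\ln\rho}\Big)=\frac{1-1/\rho}{\ln\rho}.\tag{8}$$

Thus a successful attacker must exploit strings that are rare or undercounted. We now show that there are too few of these. Let
$$g(y)=\sup_{\theta\ge0}\,(1-e^{-\theta}-\theta y).$$
This equals $1-y+y\ln y$ on $[0,1]$ and $0$ on $[1,\infty)$. Jensen's inequality, under the law of $S$ reweighted by $\varphi_x/f_x$, gives
$$e^{-\theta\mu_xy_x}\le\frac{\mathbb E[\varphi_xe^{-\theta n_x}]}{f_x}\le\frac{\mathbb Ee^{-\theta n_x}}{f_x}\le\frac{e^{-\mu_x(1-e^{-\theta})}}{f_x}.$$
Hence $\mu_xg(y_x)\le\ln(1/f_x)$. By the concavity of the logarithm,
$$\mathbb E_\nu[\mu_xg(y_x)]\le\ln\mathbb E_\nu[1/f_x]\le\ln(1/\epsilon')\le L.$$

The function $\sqrt g$ is convex. On $(0,1)$, the required inequality $2gg''\ge(g')^2$ is (6) with $r=1/y$. At $y=1$ the function has decreased to zero, and it stays there. By Jensen's inequality and Cauchy–Schwarz,
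$$g(\bar y)\le\Big(\mathbb E_\nu\sqrt{g(y_x)}\Big)^2\le\mathbb E_\nu[\mu_xg(y_x)]\;\mathbb E_\nu[1/\mu_x]\le Lz.$$
Taking $\theta=\ln\rho$ in the definition of $g$, we conclude that
$$\bar y+\beta z\ge\bar y+\frac{g(\bar y)}{\ln\rho}\ge\frac{1-1/\rho}{\ln\rho}.$$
This contradicts (8). ∎

For the value game, add the error term of Theorem 2 when using $FM_J$, or $(k-1)\max_xP(x)$ when using $List_\beta$.

### B. Lower Bound

**Theorem 4.** Let $d=1$. For every $\epsilon_1\in(0,1)$ there is a constant $c(\epsilon_1)>0$, with $c(\epsilon_1)\to1$ as $\epsilon_1\to0$, such that the following holds. Fix any $k,i,\epsilon$ with $i/k<\epsilon\le\epsilon_1$. Then there are distributions $P_N$ with $\max_xP_N(x)=O(1/N)$ such that, whenever $n\le c(\epsilon_1)\lambda^*N$,
$$\liminf_{N\to\infty}\mathrm{OPT}(P_N)>\epsilon.$$

The hard distributions take only two probability values. A small fraction of the strings are more likely than the others, and the training set is too small to remove them from the typical classes. The proof is in Appendix B. Collisions are negligible for these distributions, so for independent generators the bound also holds in the position game.

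**Example 1.** Let $i=1$ and $\epsilon=2/k$. As $k\to\infty$, the optimal number of samples per candidate string is
$$(1+o(1))\frac{\ln k}{1-\ln2}\approx3.26\ln k.$$
Using the TV bound of [1] requires $\Delta_{TV}\le1/k$, which costs $\Theta(k^2)$ samples per string in the worst case [16]. The unsmoothed List model needs $\Omega(k)$ samples per string. Indeed, if $n\ge N$ and half of the strings have probability $1/n$, then the last term of (1) has expectation $\Omega(N/n)$.

**Example 2.** For $k=20$, a TV of 0.1 guarantees one-guess flatness 0.15. Theorem 3 gives this expected flatness in the position game for every $P$ once $n\ge2.11N$, using $\beta\approx1.73$. For $k=100$, the corresponding flatness 0.11 needs only $n\ge0.3N$.

**Corollary 1.** Let $P$ be a two-layer PCFG as in [1], whose tokens come from a known dictionary of $V$ strings. Then $n\ge\lambda^*V$ samples suffice for $R^\circ\le\epsilon$, regardless of the number and length of the templates. In the worst case over such grammars, Theorem 4 holds with $N=V$.

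*Proof.* Apply $FM_\infty$ to the first token, with the token types as blocks, and copy the rest of the password into every honeyword. Given the type of the first token, the rest of the password is independent of that token's value. It therefore tells the attacker nothing more, and Theorem 3 applies with $N=V$. Conversely, a grammar with a single one-token template can realize any distribution on its dictionary. ∎

## V. Uniform and Independent Honeywords

In this section $i=1$ and $d=1$.

### A. Zipf Passwords

Let $P_N(x)\propto x^{-\alpha}$ on $\{1,\dots,N\}$, with $0<\alpha<1$. In [1], uniform honeywords are shown to have limiting flatness $(1-\alpha)\,\mathrm{Beta}(1-\alpha,k)$. This is asymptotic to $\Gamma(2-\alpha)k^{\alpha-1}$ for large $k$.

**Theorem 5.** If $N\to\infty$ and $n/N\to\lambda\in(0,\infty)$, then $\mathrm{OPT}(P_N)$ has a limit $\Phi_k(\lambda)$. As $k\to\infty$ and $\lambda\to0$,
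$$\Phi_k(\lambda)\sim\begin{cases}\Gamma(2-\alpha)\,k^{\alpha-1}&\text{if }\lambda k^\alpha\to0,\\[1mm]\dfrac{\ln(k\lambda^{1/\alpha})}{k\lambda}&\text{if }\lambda k^\alpha\to\infty.\end{cases}$$

The proof is in Appendix C. Below the threshold $n\asymp Nk^{-\alpha}$, training cannot improve even the leading constant of uniform honeywords. Above it, the improvement factor tends to infinity.

### B. The Cost of Independence

Theorems 3 and 4 show that independent honeywords are asymptotically optimal in the worst case. The next two results compare them with general generators on individual distributions. Both are proved in Appendix D.

**Theorem 6.** In the setting of Lemma 2, for every $\delta>0$ there is an independent generator $\mathcal G$, depending on $\pi$, such that
$$\limsup_{N\to\infty}R(P_N,\mathcal G)\le\frac e{e-1}\Lambda(\pi)+\delta.$$

**Theorem 7.** Let $k=2$ and $N=m+2m^5$, with $m\to\infty$. Let $P$ spread mass $1/2$ evenly over $m$ *popular* strings, and mass $1/2$ evenly over $m^5$ other, *rare* strings. With $n=m^2$ samples, frequency matching has flatness $5/8+o(1)$. With $n=o(N)$ samples, every independent generator has flatness at least $2/3-o(1)$, on average over relabelings.

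## VI. Discussion and Limitations

### A. Implications for Honeyword Design

A generator does not have to estimate $P$ accurately. It only has to group strings that the training set cannot tell apart. Frequency matching does not even estimate the mass of a class, because the real password selects the class with the correct probability. If honeywords must be independent, additive smoothing with $\beta=\ln(1/\epsilon)/\ln\rho$ gives the same worst-case guarantee.

### B. Limitations of the Model

The lower bounds assume that the attacker knows $P$ and the trained generator, and that prior knowledge is described by blocks. A weaker attacker, or further known structure in $P$, may allow better flatness. Our generators need a known candidate set, which the unsmoothed List model does not. We do not consider attackers with personal information, and we make no optimality claim for the success-number or for false alarms.

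### C. Limitations of the Calculation

The error term of Theorem 2 is useful only when no password is very popular, as under a popularity-based blocklist [17]. Some such term is unavoidable, since $R\ge\max_xP(x)$ for every generator. In Corollary 1, collisions depend on the probabilities of first tokens, which can be large. Theorems 4–7 are asymptotic in $N$, and we have run no experiments.

## VII. Conclusion

We determined the best flatness curve obtainable from a training set under the strongest attack, on average over relabelings and up to an error that vanishes without dominant passwords. It equals the flatness of uniform honeywords within each frequency class. This yields the worst-case sample complexity for large password spaces, with a sharp constant for small flatness. It also identifies when training data starts to help against Zipf passwords.

## References

[1] P. Su, H. Cheng, W. Li and P. Wang, "An information-theoretic security analysis of Honeyword," arXiv:2311.10960.

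[2] A. Juels and R. L. Rivest, "Honeywords: Making password-cracking detectable," ACM CCS, 2013.

[3] D. Wang, H. Cheng, P. Wang, J. Yan and X. Huang, "A security analysis of honeywords," NDSS, 2018.

[4] D. Wang, Y. Zou, Q. Dong, Y. Song and X. Huang, "How to attack and generate honeywords," IEEE S&P, 2022.

[5] Z. Huang, L. Bauer and M. K. Reiter, "The impact of exposed passwords on honeyword efficacy," USENIX Security, 2024.

[6] P. Su, H. Cheng and P. Wang, "Bayesian advantage of re-identification attack in the shuffle model," arXiv:2511.03213.

[7] P. Su, H. Cheng and P. Wang, "Mutual information bounds in the shuffle model," arXiv:2511.15051.

[8] G. Valiant and P. Valiant, "Instance optimal learning," arXiv:1504.05321.

[9] A. Orlitsky and A. T. Suresh, "Competitive distribution estimation: Why is Good–Turing good," NeurIPS, 2015.

[10] B. Niu, Q. Li, X. Zhu, G. Cao and H. Li, "Achieving k-anonymity in privacy-aware location-based services," IEEE INFOCOM, 2014.

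[11] K. Joag-Dev and F. Proschan, "Negative association of random variables, with applications," *Ann. Statist.* 11, 1983.

[12] Q.-M. Shao, "A comparison theorem on moment inequalities between negatively associated and independent random variables," *J. Theoret. Probab.* 13, 2000.

[13] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.* 27, 1956.

[14] T. L. Lai and H. Robbins, "Maximally dependent random variables," *Proc. Natl. Acad. Sci. USA* 73, 1976.

[15] S. Agrawal, Y. Ding, A. Saberi and Y. Ye, "Correlation robust stochastic optimization," SODA, 2010.

[16] S. Kamath, A. Orlitsky, D. Pichapati and A. T. Suresh, "On learning distributions from their samples," COLT, 2015.

[17] S. Schechter, C. Herley and M. Mitzenmacher, "Popularity is everything," USENIX HotSec, 2010.

## Appendix A. Proof of Lemma 2

Put $\mu_x=nP_N(x)$. Weak convergence and convergence of the means imply that the variables $\mu_X$ are uniformly integrable. Hence $\max_x\mu_x/N\to0$, and so $\max_xP_N(x)\to0$. By Theorem 2, it suffices to find the limit of $\Lambda(P_N)$.

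Let $a_j$ be the fraction of strings with $n_x=j$. Let $a_j(t)$ be the fraction with $n_x=j$ and $\mu_x>t$. By (3) and (4),
$$\Lambda(P_N)=\frac N{kn}\sum_j\int_0^\infty\mathbb E\big[a_jB(a_j(t)/a_j)\big]\,dt,$$
where terms with $a_j=0$ are zero.

The binomial probabilities converge to the Poisson probabilities uniformly for bounded $\mu_x$. Therefore $\mathbb Ea_j\to\Pr[Z=j]>0$, and $\mathbb Ea_j(t)\to\Pr[Z=j,\mu>t]$ whenever $t$ is not an atom of $\pi$.

Changing one training sample changes either fraction by at most $2/N$. By the Efron–Stein inequality, their variances are at most $2n/N^2\to0$. So for each $j$ and almost every $t$, the integrand converges to its counterpart in (5).

The integrand is at most $k\,\mathbb Ea_j(t)$. These dominating functions converge almost everywhere, and
$$\sum_j\int_0^\infty\mathbb Ea_j(t)\,dt=\frac nN\longrightarrow\lambda=\sum_j\int_0^\infty\Pr[Z=j,\mu>t]\,dt.$$
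The generalized dominated convergence theorem gives (5). ∎

## Appendix B. Proof of Theorem 4

**The construction.** We will choose parameters $c>0$, $A>1$ and $\eta\in(0,1)$. Set
$$\lambda=c\lambda^*,\qquad r=1+A(\rho-1),\qquad m=\frac{\lambda}{1+\eta(r-1)}.$$
Give $\lfloor\eta N\rfloor$ strings weight $r$ and the others weight 1, and normalize to obtain $P_N$. Since $\mathrm{OPT}$ is nonincreasing in $n$, we may take $n=\lfloor\lambda N\rfloor$. Lemma 2 applies with $\pi=(1-\eta)\delta_m+\eta\delta_{rm}$.

Put $p_j=\Pr[\mu=rm\mid Z=j]$ and $q=\mathbb EB(p_Z)/i$. Formula (5) becomes
$$\Lambda(\pi)=\frac ik\cdot\frac{1+(r-1)q}{1+(r-1)\eta}.$$
This exceeds $\epsilon$ exactly when
$$q>\frac1A+\eta\rho.\tag{9}$$

**A lower bound on $q$.** From $h(1+u)=u^2\int_0^1\frac{v\,dv}{1+uv}$ we get $h(r)\le A^2h(\rho)$. Put $w=cA^2L$. Then $mh(r)\le w$, and (6) gives $\sqrt m\ln r\le\sqrt{2w}$.

The likelihood ratio of $\mathrm{Poisson}(rm)$ to $\mathrm{Poisson}(m)$ at $j$ is
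$$\ell_j=\exp\big(-mh(r)+(j-m)\ln r\big),$$
and
$$p_j=\frac{\eta\ell_j}{1-\eta+\eta\ell_j}\ge\eta\min\{1,\ell_j\}.$$
The variable $Z$ stochastically dominates $\mathrm{Poisson}(m)$. So for $s>1$, Chebyshev's inequality gives $\Pr[Z\ge m-s\sqrt m]\ge1-s^{-2}$. It follows that
$$q\ge\frac{1-s^{-2}}{i}\,B\big(\eta e^{-w-s\sqrt{2w}}\big).\tag{10}$$

**Small $\epsilon$.** Fix any $c<1$, and choose $A>1$ with $cA^2<1$. Put $a=(1-1/A)/2$, $\eta=a/\rho$ and $s=L^{1/4}$. The right side of (9) equals $1-a$.

Let $p$ be the argument of $B$ in (10). Since $k\eta/i=ae^L$,
$$\frac{kp}i\ge a\exp\big((1-cA^2)L-\sqrt2L^{3/4}\big)\longrightarrow\infty\qquad\text{as }\epsilon\to0.$$
When $kp\ge2i$, Chebyshev's inequality gives $B(p)/i\ge\Pr[\mathrm{Bin}(k,p)\ge i]\ge1-4/(kp)$. So $q\to1$, uniformly in $k$ and $i$. Thus (9) holds for all $\epsilon$ below a threshold that depends only on $c$. This shows that $c(\epsilon_1)$ can be taken to tend to 1.

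**The remaining $\epsilon$.** Let $\epsilon_0$ be the threshold for $c=1/2$, and suppose that $\epsilon_0\le\epsilon\le\epsilon_1$. Now put $a=1-\epsilon_1$, $\eta=ai/k$ and $A=4/a^2$. The right side of (9) is
$$a^2/4+a\epsilon\le a-3a^2/4.$$

Every integer $v\ge0$ satisfies $\min\{i,v\}\ge v-v(v-1)/(2i)$. Hence $B(\eta)/i\ge a-a^2/2$. Also $w\le cA^2\ln(1/\epsilon_0)$, which tends to 0 with $c$.

Take $s=w^{-1/4}$. By concavity, $B(u\eta)\ge uB(\eta)$ for $u\in[0,1]$, so (10) gives
$$q\ge(1-\sqrt w)\,e^{-w-\sqrt2w^{1/4}}\,(a-a^2/2).$$
This exceeds $a-3a^2/4$ for a sufficiently small $c$ that depends only on $\epsilon_1$. The smaller of this $c$ and $1/2$ works for all $\epsilon\le\epsilon_1$. ∎

## Appendix C. Proof of Theorem 5

Since $\sum_{x\le N}x^{-\alpha}\sim N^{1-\alpha}/(1-\alpha)$, Lemma 2 applies with $\mu=(1-\alpha)\lambda U^{-\alpha}$, where $U$ is uniform on $(0,1)$. So $\Phi_k(\lambda)$ is given by (5).

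**Strings that occur in $S$.** The $j$-th integral in (5) is the expected maximum of $k$ independent copies of $\mu$ given $Z=j$. With $u_j=2\ln k+2j$, it is at most $u_j+k\,\mathbb E[(\mu-u_j)_+\mid Z=j]$. Since $v_+\le e^{v/2}$,
$$k\,\mathbb E[(\mu-u_Z)_+\mid\mu]\le e^{\mu/2}\,\mathbb E[e^{-Z}\mid\mu]=e^{\mu/2-\mu(1-1/e)}\le1.$$
The left side vanishes for $\mu\le1$, so it is always at most $\mu$. Also $\mathbb E[u_Z\mathbf 1\{Z\ge1\}]\le(2\ln k+2)\lambda$. The terms with $j\ge1$ therefore sum to at most $(2\ln k+3)\lambda$, and
$$k\lambda\,\Phi_k(\lambda)=\Pr[Z=0]\,I+O(\lambda\ln k).\tag{11}$$
Here
$$I=\int_0^\infty\Big(1-\big(1-\tau(t)/k\big)^k\Big)dt,\qquad\tau(t)=k\Pr[\mu>t\mid Z=0].$$

**Strings that do not occur in $S$.** We have $\Pr[Z=0]\ge1-\lambda\to1$. Put $z=(1-\alpha)\lambda k^\alpha$. For $t\ge(1-\alpha)\lambda$,
$$\Pr[Z=0]\,\tau(t)=\frac{z^{1/\alpha}}\alpha\int_t^\infty v^{-1-1/\alpha}e^{-v}\,dv.$$
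For all $t>0$ and $\lambda\le1/2$, we also have $\tau(t)\le2e^{-t}(z/t)^{1/\alpha}$.

Suppose that $z\to0$. Then $\tau(zs)\to s^{-1/\alpha}$ for each $s>0$. The integrand of $I$ at $t=zs$ is at most $\min\{1,2s^{-1/\alpha}\}$, which is integrable. Hence
$$\frac Iz\longrightarrow\int_0^\infty\big(1-e^{-s^{-1/\alpha}}\big)ds=\Gamma(1-\alpha).$$
Since $\lambda\ln k=o(z)$, formula (11) gives the first case.

Suppose that $z\to\infty$, and put $D=\alpha^{-1}\ln z=\ln(k\lambda^{1/\alpha})+O(1)$. For $t\ge1$ we have $\tau(t)\le2e^{D-t}$, so $I\le D+2$. For fixed $\delta\in(0,1)$ and $t=(1-\delta)D$,
$$\tau(t)\ge e^{D-t-1}(t+1)^{-1-1/\alpha}\longrightarrow\infty.$$
Since $\tau$ is nonincreasing, $I\ge(1-\delta-o(1))D$. Thus $I\sim D$. Finally,
$$\lambda\ln k=\lambda D+\frac\lambda\alpha\ln\frac1\lambda+O(\lambda)=o(D),$$
so (11) gives the second case. ∎

## Appendix D. Proofs for Independent Honeywords

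### A. Proof of Theorem 6

Let $t_j=\inf\{t\ge0:\Pr[\mu>t\mid Z=j]\le1/k\}$. Then
$$t_j+k\,\mathbb E[(\mu-t_j)_+\mid Z=j]=\int_0^\infty\min\{1,k\Pr[\mu>t\mid Z=j]\}\,dt.$$
For $i=1$ we have $B(p)\ge1-e^{-kp}\ge(1-1/e)\min\{1,kp\}$. This is the inequality behind the correlation gap of [15].

Fix $J$. Put $u(j)=t_j$ for $j\le J$, and $u(j)=0$ for $j>J$. Take $Q(x)\propto u(n_x)$, or take $Q$ uniform if all these weights vanish. With $\mu_x=nP_N(x)$ and $t=\sum_xu(n_x)/n$, bound (2) gives
$$R^\circ(P_N,\mathcal G)\le\frac1{kn}\sum_x\mathbb E\big[u(n_x)+k(\mu_x-u(n_x))_+\big].$$

Write $(\mu-u)_+=\mu-\min\{\mu,u\}$. The function $u$ is bounded and the means converge, so the Poisson approximation of Appendix A applies. The right side tends to
$$\frac{\mathbb E[u(Z)+k(\mu-u(Z))_+]}{k\lambda}\le\frac e{e-1}\Lambda(\pi)+\frac{\mathbb E[\mu\mathbf 1\{Z>J\}]}{\lambda}.$$
The last term is below $\delta$ for large $J$. The collision probability tends to zero by Lemma 2. ∎

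### B. Proof of Theorem 7

**Frequency matching.** Let $n=m^2$. Each popular string has expected count $m/2$, so with probability $1-o(1)$ all of them occur at least twice. The expected number of pairs of equal rare samples is $O(1/m)$. So with probability $1-o(1)$, no rare string occurs twice.

On these events, the classes with count at least 2 consist exactly of the popular strings, and they contribute $1/4$ to the sum in (4). The class with count 1 contributes at most its mass, which is $o(1)$. The class $C$ with count 0 has a fraction $f=1/2-o(1)$ of rare strings, and it contributes $P(C)(1-f/2)=3/8+o(1)$. Hence $\Lambda(P)\to5/8$, and Theorem 2 applies with $p=1/(2m)$.

**Independent generators.** Write $P'=P\circ\sigma$. For $k=2$, the success probability in the position game is
$$1-\frac12\sum_{x,y}\min\{P'(x)Q(y),\,P'(y)Q(x)\}.\tag{12}$$
Condition on $S$, the seed, and the set $U$ of popular strings. This fixes $Q$ and $q=Q(U)$. Let $V$ be the set of strings outside $U$ that do not occur in $S$.

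The rare strings in $V$ form a uniformly random subset of a fixed size, which is at most $|V|/2$. So each $y\in V$ is rare with probability at most $1/2$. This remains true given that another specified string of $V$ is rare. We bound the conditional expectation of the sum in (12) in four parts.

- Pairs containing a rare string from $S$ contribute $o(1)$, because those strings have total mass at most $n/(2m^5)=o(1)$.
- Pairs in $U\times U$ contribute at most $P'(U)Q(U)=q/2$.
- For pairs in $V\times V$, bound the minimum by $P'(x)Q(y)\mathbf 1\{y\text{ is rare}\}$. They contribute at most $(1-q)/4+o(1)$, where the $o(1)$ covers $x=y$.
- Pairs in $U\times V$ contribute at most $(1-q)/4$ by the same bound. They also contribute at most $P'(V)Q(U)\le q/2$. The same holds for $V\times U$.

The total is at most
$$\frac q2+\frac{1-q}4+\min\Big\{\frac{1-q}2,\,q\Big\}+o(1)\le\frac23+o(1),$$
with the maximum attained at $q=1/3$. So (12) has expectation at least $2/3-o(1)$. The success probability in the value game is at least as large. ∎
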